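# Bayesian compressed sensing over finite fields on arbitrary networks: a min-cut theorem with one symbol per sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Bayesian compressed sensing when the sensing matrix is produced by random linear network coding on a prescribed network. Each sensor holds a single symbol, and the field may be binary. For every acyclic network and every source distribution, the information reaching the sink is bounded above and below by two minimum cuts, which differ only in packets having few links across the cut. When the number of packets is linear in the number of sensors, this gives a necessary and sufficient condition for recovery at every sparsity factor. Regular networks of growing degree perform as well as dense matrices for all stationary mixing sources, with sensing and communication noise. For Markov sources, logarithmic degree gives exact recovery at any depth. For memoryless sources and one hop, the random coding exponent holds with the degree in place of the block length, the worst-case degree threshold is sharp, and geometric networks can be decoded in polynomial time.

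## I. Introduction

Compressed sensing recovers a vector of length $N$ from a smaller number $M$ of random linear measurements. In its Bayesian form the vector has a known prior, and one asks how large $M$ must be in terms of the entropy of that prior. Over a finite field $\mathbb F_Q$, this models data collection in a wireless sensor network. Each sensor quantizes its reading to one field element, and the nodes forward random combinations of what they hear. The sink then uses the correlation between readings to solve an underdetermined system [2], [3].

In this application the zeros of the sensing matrix are dictated by who hears whom, and its entries become dependent after several hops. The existing analyses mostly concern matrices with independent and identically distributed (iid) entries. Draper and Malekpour [4] obtained error exponents for memoryless sources, and Seong and Lee [5] treated sparse signals and sparse matrices. Li, Bassi and Kieffer [1] considered a stationary ergodic source $\Theta$, noisy readings $x$ and communication noise $u$, and arrived at the threshold
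$$\frac MN=\frac{\mathcal H(\Theta,x)}{\log Q-H(p_u)}.\tag{1}$$
They left open the effect of the network structure, which had been examined for clustered sensors in [3]. Much is also known about sparse matrices whose graph is itself random [6], [7].

For prescribed networks, min-cut theorems for correlated sources are available [8]–[10], but they let the number of samples per source tend to infinity. The underlying Slepian–Wolf argument has an error event for every subset of the sources, which costs of the order of one bit per source. One-shot versions also pay an overhead for each encoder [11]. When a sensor holds one symbol, this overhead is comparable to the whole payload.

We show that the degree of the network can take the place of the block length. The contributions are the following.

1. The main result, Proposition 2, is a non-asymptotic min-cut lower bound on the information received by the sink, for any network and any source. Together with a converse, it characterizes the networks of linear size that deliver the source at every sparsity factor (Corollary 1).
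2. On regular networks the limiting information is computed for every mixing source, with both noises (Proposition 4). No expansion or girth is needed. Exact recovery of Markov sources holds at logarithmic degree and any depth (Proposition 5).
3. For one hop, the exponent of [4] holds on every regular graph, with $N$ replaced by the degree, and is sharp (Proposition 6). On graphs of subexponential growth, the resulting threshold is reached in polynomial time (Proposition 7).

The main proof applies a greedy fingerprint construction, in the spirit of the graph containers of Kleitman and Winston [12] and Sapozhenko [13], to the difference between the source and a sample from its posterior. Other borrowed tools are credited where they are used.

Section II describes the model. Sections III and IV give the necessary and the sufficient condition for arbitrary networks. Section V treats regular networks and sensing noise, Section VI treats error exponents and decoding complexity, and Section VII concludes.

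## II. System Model and Problem Setup

Logarithms are binary. We write $p(\cdot)$ for the probability mass function (pmf) of its argument, $x_B$ for the restriction of $x$ to $B$, and $\mathcal H$ for an entropy rate. In asymptotic statements $Q$ and the noise distributions are fixed.

### A. The source model

The sensors form the set $\mathcal N=\{1,\dots,N\}$, and the source is a random vector $\Theta\in\mathbb F_Q^N$. The readings $x\in\mathbb F_Q^N$ are obtained from $\Theta$ through a memoryless channel $p(x_i\mid\theta_i)$, the *sensing noise*. Sections III and IV make no assumption on the law of $x$.

### B. The sensing model

A *network* is a directed acyclic graph $G$ with $n$ vertices, partitioned as $\mathcal N\cup\mathcal R\cup\mathcal M$. Sensors have no incoming links. The other vertices are *packets*: the *relays* $\mathcal R$, and the $M$ *received packets* $\mathcal M$, which have no outgoing links. A link $t\to v$ means that the symbol $t$ is available when $v$ is formed. A node that transmits several times contributes several vertices, so broadcasting and buffering are covered. We write $\mathrm{In}(v)$ for the in-neighbours of $v$ and $\Gamma(B)$ for the out-neighbours of a set $B$.

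The symbols and observations are
$$w_i=x_i\ \ (i\in\mathcal N),\qquad w_v=\sum_{t\in \mathrm{In}(v)}\alpha_{vt}w_t\ \ (v\notin\mathcal N),\qquad y_j=w_j+u_j\ \ (j\in\mathcal M).$$
The *communication noise* $u$ is iid with pmf $p_u$, and we assume $C:=\log Q-H(p_u)>0$. The coefficients are iid. Each is zero with probability $1-\gamma$ and otherwise uniform on the nonzero elements, where $0<\gamma\le 1-Q^{-1}$ is the *sparsity factor*. Unless $\gamma$ is mentioned, they are uniform on $\mathbb F_Q$. The objects $(\Theta,x)$, $u$ and $\alpha$ are independent.

Thus $y=Ax+u$, where the transfer matrix $A$ is known to the sink. The model of [1] is the complete bipartite network without relays. Put
$$I_\gamma=I(x;y\mid A)=H(y\mid\alpha)-MH(p_u),$$
and write $I$ for uniform coefficients. Since $y$ depends on $\Theta$ only through $x$,
$$I(\Theta;y\mid A)=I(x;y\mid A)-I(x;y\mid A,\Theta).\tag{2}$$
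Bounds on $I_\gamma$ valid for every law of $x$ apply to both terms on the right.

### C. Cuts

Give each relay the capacity $c_v=\log Q$ and each received packet the capacity $c_v=C$. Let $c(B)=\sum_{v\in B}c_v$. A *cut* is a set $S\subseteq\mathcal N\cup\mathcal R$. For an integer $d\ge1$, its *$d$-boundary* is
$$\partial_dS=\{v\notin S:\ |\mathrm{In}(v)\cap S|\ge d\}.$$
The bottleneck of a network may depend on the realization of the source. We therefore allow *random cuts*, jointly distributed with $x$, and charge for their description:
$$\mathrm{val}_d(S)=H(S,x_{\mathcal N\setminus S})+\mathbb E\,c(\partial_dS),\qquad \Phi_d=\min_S\mathrm{val}_d(S).$$
The quantity $\Phi_1$ is a cut-set bound, and $\Phi_d$ ignores packets with fewer than $d$ links across the cut. Clearly $H(x)\ge\Phi_1\ge\Phi_2\ge\cdots$.

## III. Necessary Condition for Recovery

**Proposition 1 (Cut-set bound).** *For every network, every law of $x$, and all $\gamma$ and $d$,*
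$$I_\gamma\le\Phi_d+\gamma(d-1)\,n\log Q .$$

The case $d=1$ holds with the same proof when packets are arbitrary functions of their in-neighbours. So no code on the network, linear or not, delivers more than $\Phi_1$.

*Proof.* Draw a random cut $S$ given $x$, independently of $(\alpha,u)$. Let $J$ be the set of packets $v\notin S$ such that $\alpha_{vt}\neq0$ for some $t\in S$. Given $\alpha$, $S$, $x_{\mathcal N\setminus S}$ and $w_{J\cap\mathcal R}$, all symbols outside $S\cup J$ can be computed in topological order. Adding $y_{J\cap \mathcal M}$ and $u_{\mathcal M\setminus J}$ determines $y$. Hence
$$H(y\mid\alpha)\le H(S,x_{\mathcal N\setminus S})+\mathbb E\big[|J|\log Q+|\mathcal M\setminus J|\,H(p_u)\big],$$
that is, $I_\gamma\le H(S,x_{\mathcal N\setminus S})+\mathbb E\,c(J)$. Given $S$, a packet outside $\partial_dS$ belongs to $J$ with probability at most $\gamma(d-1)$. ∎

## IV. Sufficient Condition for an Arbitrary Network

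### A. Lower Bound on the Received Information

For $d\geq 1$ define
$$\eta=\frac{\log(2dn/N)}{d},\qquad \Delta=8\eta N+10\sqrt{\eta MN}\,\log Q .$$

**Proposition 2 (Min-cut theorem with one symbol per sensor).** *Suppose $\eta\le1/2$. For every network and every law of $x$,*
$$\Phi_d-\Delta\ \le\ I\ \le\ \Phi_1 .$$
*More precisely, let $x'$ be a sample from the posterior of $x$ given $(y,\alpha)$, conditionally independent of $x$. There is a random cut $S$ containing every sensor with $x'_i\ne x_i$, such that $H(S)\le4\eta N$ and $\mathrm{val}_d(S)\le I+\Delta$.*

The error term depends neither on the source nor on the arrangement of the links. If $M=O(N)$, it is $o(N)$ as soon as $d/\log(2n/N)\to\infty$.

The proof uses a one-sided form of the selection bias bound of Russo and Zou [14], proved in Appendix A.

**Lemma 1.** *The self-information of an $\mathbb F_Q$-valued variable, conditional or not, has $L^2$ norm at most $4\log Q$. If $\xi_1,\dots,\xi_m\in\mathbb F_Q$ are independent and $B\subseteq\{1,\dots,m\}$ is a random set depending arbitrarily on them, then*
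$$\mathbb E\sum_{j\in B}\big(-\log p(\xi_j)-H(\xi_j)\big)\ge-5\sqrt{mH(B)}\,\log Q .$$

*Proof of Proposition 2.* The upper bound is Proposition 1. For the rest, put $u'=y-Ax'$, which has the same law as $u$. Let $\delta_v$ be the symbol at $v$ when the network is fed with $x'-x$, so that $u'=u-\delta_{\mathcal M}$. Call a packet *touched* if $\delta_t\ne0$ for one of its in-neighbours $t$. By convention all sensors are touched.

*Step 1: the fingerprint.* For a set $F$ of packets, let $W=\bigcup_{v\in F}\mathrm{In}(v)$. Start with $F=\emptyset$. While some untouched packet has at least $d$ touched in-neighbours outside $W$, add the first such packet to $F$.

At the end, let $K$ be the number of touched relays in $W$. The members of $F$ are untouched, and each brought at least $d$ new touched vertices into $W$. Therefore
$$\delta_W=0,\qquad d|F|\le N+K.\tag{3}$$

*Step 2: the cut.* Define $S$ from $F$ alone, in topological order. A sensor is in $S$ if it is not in $W$. A relay is in $S$ if it is not in $W$ and has at least $d$ in-neighbours in $S$. By (3), $S$ contains every sensor with $x_i'\neq x_i$.

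Every vertex of $S\cup\partial_dS$ is touched. Indeed, by induction, a packet with $d$ in-neighbours in $S$ has $d$ touched in-neighbours outside $W$. It must then be touched, because Step 1 has stopped.

A relay in $\partial_dS$ lies in $W$, so there are at most $K$ such relays. The set $Z=\partial_dS\cap\mathcal M$ is a function of $F$, and
$$c(\partial_dS)\le K\log Q+C|Z|.\tag{4}$$

*Step 3: the probability of a fingerprint.* Fix values of $x,x',u$ and a set $f$, with its associated sets $W,S,Z$. In this step only, draw $\alpha$ from its prior. We claim that
$$\mathbb E_\alpha\big[1_{F=f}\,Q^{K}\big]\le1,\qquad \mathbb E_\alpha\big[1_{F=f}\,Q^{K+|Z|}\,p(u'_Z)\big]\le 1_{x'_{\mathcal N\setminus S}=x_{\mathcal N\setminus S}}.\tag{5}$$
Reveal the coefficients packet by packet, in topological order. Whether $v$ is touched is known before its coefficients are revealed. If it is touched, $\delta_v$ is conditionally uniform.

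Attach the factor $Q\,1_{\delta_v=0}$ to each touched relay $v\in W$, the factor $Q\,p_u(u_j-\delta_j)$ to each touched $j\in Z$, and the factor $1$ to all other packets. Each factor has conditional mean one, so their product has mean one. On the event $F=f$, the product equals $Q^{K+|Z|}p(u'_Z)$ by Steps 1 and 2, and $x'$ agrees with $x$ outside $S$. This proves the second inequality. Omitting the factors on $Z$ proves the first.

*Step 4: change of measure.* The actual joint pmf of $(\alpha,x,u,x')$ is
$$p(\alpha)p(x)p(u)\,\frac{p(x')p(u')}{p(y\mid\alpha)} .$$
If a positive function $U$ satisfies $\sum p(\alpha)p(x)p(u)p(x')p(u')\,U\le1$, then $\mathbb E[U\,p(y\mid\alpha)]\le 1$. Jensen's inequality then gives $\mathbb E\log U\le H(y\mid\alpha)$.

Let $P$ be the actual pmf of $F$, and let $h=H(F)$. By (5), the condition holds for both
$$U_1=\frac{P(F)\,Q^K}{p(u')},\qquad U_2=\frac{P(F)\,Q^{K+|Z|}}{p(x_{\mathcal N\setminus S})\,p(u'_{\mathcal M\setminus Z})}.$$
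The denominators are marginals of the priors. For $U_2$, summing the indicator in (5) against $p(x')$ cancels $p(x_{\mathcal N\setminus S})$.

*Step 5: the fingerprint has small entropy.* The choice $U_1$ gives $\mathbb EK\log Q\le I+h$. Since $I\le N\log Q$, we get $\mathbb EK\le N+h$. By (3), $k:=\mathbb E|F|\le(2N+h)/d$.

A random subset of $n$ vertices with mean size $k$ has entropy at most $k\log(en/k)$. This is at most $k\log(n/t)+t\log e$ for any $t>0$. Taking $t=N/d$ gives $h\le\eta(2N+h)$, and hence
$$H(S)\le h\le4\eta N .$$

*Step 6: the value of the cut.* By Gibbs' inequality, $\mathbb E[-\log p(x_{\mathcal N\setminus S})]\ge H(x_{\mathcal N\setminus S}\mid F)$. By Lemma 1,
$$\mathbb E[-\log p(u'_{\mathcal M\setminus Z})]\ge(M-\mathbb E|Z|)H(p_u)-5\sqrt{Mh}\,\log Q .$$
The choice $U_2$ therefore gives
$$I\ge H(x_{\mathcal N\setminus S}\mid F)+\mathbb E\big[K\log Q+C|Z|\big]-h-5\sqrt{Mh}\,\log Q .$$
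Combine this with (4) and with $H(S,x_{\mathcal N\setminus S})\le h+H(x_{\mathcal N\setminus S}\mid F)$. We obtain
$$\mathrm{val}_d(S)\le I+2h+5\sqrt{Mh}\log Q\le I+\Delta.\qquad∎$$

### B. Sufficient Condition

We now allow sparse coefficients. The next lemma evaluates the source term of a cut.

**Lemma 2.** *Let $g_i=-\log p(x_i\mid x_1,\dots,x_{i-1})$. Every random cut satisfies*
$$H(S,x_{\mathcal N\setminus S})\ge\mathbb E\sum_{i\in\mathcal N\setminus S}g_i.$$

*Proof.* For fixed $S$ and $x_{\mathcal N\setminus S}$, the product $\prod_{i\in\mathcal N\cap S}2^{-g_i}$ is a pmf in the remaining readings. By Gibbs' inequality, $H(x\mid S,x_{\mathcal N\setminus S})\le\mathbb E\sum_{i\in \mathcal N\cap S}g_i$. Now use
$$\mathbb E\sum_ig_i=H(x)\le H(S,x_{\mathcal N\setminus S})+H(x\mid S,x_{\mathcal N\setminus S}).\qquad∎$$

For independent readings, random cuts can be replaced by an ordinary flow. Let $\Psi_\kappa$ be the maximum flow from the sensors to the sink when sensor $i$ supplies at most $H(x_i)$, packet $v$ carries at most $c_v$, and each link carries at most $\kappa$. By the max-flow min-cut theorem,
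$$\Psi_\kappa=\min_S\Big[\sum_{i\in\mathcal N\setminus S}H(x_i)+\sum_{v\notin S\cup\mathcal N}\min\{c_v,\ \kappa|\mathrm{In}(v)\cap S|\}\Big],\tag{6}$$
where $S$ ranges over deterministic cuts.

**Proposition 3 (Sparse coefficients).** *Suppose $\eta\le1/2$, and let $D=\lceil2d/\gamma\rceil$. Then*
$$I_\gamma\ge\Phi_D-\Delta-(6n/d)\log Q .$$
*For independent readings, $\Phi_D$ may be replaced by $\Psi_\kappa-\kappa Dn-10N\sqrt\eta\,\log Q$, for any $\kappa>0$.*

*Proof.* Generate the coefficients by keeping each link with probability $\gamma/(1-Q^{-1})$ and labelling the resulting network $G'$ uniformly. Then $I_\gamma=\mathbb E\,I(G')$.

For a fixed cut $S$, let $Y_S$ count the vertices of its $D$-boundary in $G$ that keep fewer than $d$ links from $S$. These events are independent, and each has probability at most $e^{-d/4}$ by Chernoff's bound. Thus $\mathbb E\,e^{dY_S/4}\le2^n$. Summing over the at most $2^n$ cuts and using Jensen's inequality gives $\mathbb E\max_SY_S\le6n/d$.

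Apply Proposition 2 to $G'$. Its random cut, evaluated in $G$, satisfies
$$\mathrm{val}_D(S)\le I(G')+\Delta+\max_{S'}Y_{S'}\log Q.$$
Averaging proves the first claim. For independent readings, Lemmas 1 and 2 and $H(S)\le4\eta N$ give
$$H(S,x_{\mathcal N\setminus S})\ge\mathbb E\sum_{i\in\mathcal N\setminus S}H(x_i)-10N\sqrt\eta\,\log Q .$$
Comparison with (6) proves the second claim. ∎

**Corollary 1 (Necessary and sufficient condition).** *For any sequence of networks with $n=O(N)$ and any sequence of sources, the following are equivalent.*

- *(a) For every fixed $\gamma$, $H(x\mid y,A)=o(N)$.*
- *(b) For every fixed $\gamma$, adding $o(N)$ noisy measurements with iid uniform rows permits exact recovery of $x$ with probability tending to one.*
- *(c) For every fixed $d$, $\Phi_d=H(x)-o(N)$.*

*For independent readings they are also equivalent to:*

- *(d) For every fixed $\kappa>0$, $\Psi_\kappa=H(x)-o(N)$.*

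*Proof.* Divide the bounds by $N$ and let $N\to\infty$ first. Proposition 1 with $\gamma\to0$ gives (a)⇒(c). Proposition 3 with $d\to\infty$ gives (c)⇒(a). Letting $\kappa\to0$ before $d\to\infty$ gives (d)⇒(a). Since $\Phi_d\le\Psi_\kappa$ when $\kappa d\ge\log Q$, (c) implies (d). Fano's inequality gives (b)⇒(a).

Finally, suppose $H(x\mid y,A)\le\varepsilon^2N$, where $\varepsilon\to0$ and $\varepsilon N\to\infty$. At most $2^{\varepsilon N}$ vectors have posterior probability at least $2^{-\varepsilon N}$. By Markov's inequality, $x$ is among them with probability at least $1-\varepsilon$.

Take $m=\lceil4\varepsilon N/C\rceil$ new measurements, and keep the candidates whose implied noise has probability at least $2^{-m(H(p_u)+C/2)}$. The vector $x$ passes with probability tending to one, and each other candidate passes with probability at most $2^{-mC/2}\le 2^{-2\varepsilon N}$. This gives (b). ∎

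### C. Discussion

The two bounds also meet below the recovery threshold. Let $n=O(N)$, and pass to a subsequence along which $\varphi=\lim_d\lim_N\Phi_d/N$ exists. By Propositions 1 and 3, all limit points of $I_\gamma/N$ are at least $\varphi$, and they tend to $\varphi$ as $\gamma\to0$. By (2), the information about $\Theta$ in this limit is a difference of two such cut values.

The lower bound cannot hold with $\Phi_1$ and an error $o(N)$. On $N$ disjoint noiseless links with uniform readings, $\Phi_1=N\log Q$ but $I=(1-Q^{-1})N\log Q$.

Some dependence on $n/N$ is also unavoidable. For a noiseless chain of complete bipartite layers of width $2d$ with uniform readings, $\Phi_d\ge d\log Q$. Yet $I\to0$ as the chain grows, because some layer eventually has only zero coefficients.

## V. Regular Networks in Presence of Sensing Noise

A network is *regular of depth $L$* if its vertices form layers $V_0=\mathcal N,V_1,\dots,V_L=\mathcal M$ with the following property. Links go only from $V_{\ell-1}$ to $V_\ell$, each vertex of $V_{\ell-1}$ has $a_\ell$ out-neighbours, and each vertex of $V_\ell$ has $b_\ell$ in-neighbours. The graphs between layers are otherwise arbitrary. The *throughput* is
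$$r_N=\min_{1\le\ell\le L}c(V_\ell)/N,$$
which equals $MC/N$ for one hop.

### A. Achievability Study

**Proposition 4 (Information on regular networks).** *Let $\Theta$ be stationary and mixing, in the sense of ergodic theory. Consider regular networks with $M=O(N)$ and $r_N\to r$. Suppose that $b=\min_\ell b_\ell$ satisfies $L\log(2bn/N)=o(b)$. Then*
$$\frac1N I(\Theta;y\mid A)\longrightarrow\min\{\mathcal H(x),r\}-\min\{\mathcal H(x\mid\Theta),r\}.$$
*If $r>\mathcal H(x)$, symbolwise maximum a posteriori (MAP) estimation of $x$ makes $o(N)$ errors on average.*

For bounded depth and $n=O(N)$, the only requirement is that the in-degrees tend to infinity, however slowly.

*Proof.* Write $\mathcal H=\mathcal H(x)$. The cuts $\emptyset$ and $V_0\cup\dots\cup V_{\ell-1}$ give $I\le\min\{H(x),Nr_N\}$. For the lower bound, the hypothesis lets us choose $d$ with $\eta\to0$ and $Ld/b\to0$.

Consider any cut $S$. Let $s_\ell$ be the fraction of $V_\ell$ lying in $S$, and let $t_\ell$ be the fraction having at least $d$ in-neighbours in $S$. Counting links gives $s_{\ell-1}\le t_\ell+d/b$. At least a fraction $t_\ell-s_\ell$ of $V_\ell$ lies in $\partial_dS$, and $s_L=0$. Summing over the layers,
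$$c(\partial_dS)\ge Nr_N\,(t_1-Ld/b).\tag{7}$$

For $v\in V_1$, let $\langle\cdot\rangle_v$ denote the average over $\mathrm{In}(v)$. With $g_i$ as in Lemma 2, set
$$\zeta_v=|\langle g\rangle_v-\mathcal H|+\big((d/b)\langle g^2\rangle_v\big)^{1/2}.$$
If $v$ has fewer than $d$ in-neighbours in $S$, the Cauchy–Schwarz inequality gives $\sum_{i\in \mathrm{In}(v)\setminus S}g_i\ge b_1(\mathcal H-\zeta_v)$. Since $g_i\ge0$ and $Na_1=|V_1|b_1$,
$$\sum_{i\in\mathcal N\setminus S}g_i\ge N\big[(1-t_1)\mathcal H-\bar\zeta\,\big],\tag{8}$$
where $\bar\zeta$ is the average of $\zeta_v$ over $V_1$.

We claim that $\mathbb E\bar\zeta\to0$. The second term of $\zeta_v$ has mean at most $4\sqrt{d/b}\log Q$, by Lemma 1. For the first, let $\tilde g_i$ be the self-information of $x_i$ given the infinite past. Martingale convergence and uniform integrability give $\mathbb E|g_i-\tilde g_i|\to0$ as $i\to\infty$. By regularity, replacing $g$ with $\tilde g$ in this term changes $\mathbb E\bar\zeta$ by $o(1)$.

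The sequence $\tilde g_i$ is stationary and square integrable, with mean $\mathcal H$. Its covariances tend to zero, because $(\Theta,x)$ is mixing. Hence its average over any $b_1$ distinct indices has variance $o(1)$, uniformly in the indices. This is the argument of Blum and Hanson [15], and it proves the claim.

Apply (7), (8) and Lemma 2 to the cut of Proposition 2:
$$I/N\ge(1-\mathbb Et_1)\mathcal H+r\,\mathbb Et_1-o(1).$$
Thus $I/N\to\min\{\mathcal H,r\}$. If $r>\mathcal H$, the same inequality forces $\mathbb Et_1\to0$, and so $\mathbb Es_0\to0$. The posterior sample then makes $o(N)$ errors on average, and symbolwise MAP does no worse.

Now apply the argument to the law of $x$ given $\Theta=\theta$, and average over $\theta$. Here $g_i=-\log p(x_i\mid\theta_i)$, which is stationary and mixing under the joint law. This gives $I(x;y\mid A,\Theta)/N\to\min\{\mathcal H(x\mid\Theta),r\}$. Equation (2) concludes the proof. ∎

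### B. Sufficient Condition for Exact Recovery

**Proposition 5 (Exact recovery at any depth).** *Let $\Theta$ be a stationary, irreducible and aperiodic Markov chain of finite order, and let $\varepsilon>0$. There is a constant $B$ with the following property. On any sequence of regular networks with $r_N\ge\mathcal H(x)+\varepsilon$ and all $a_\ell,b_\ell\ge B\log n$, the readings can be recovered exactly with probability tending to one.*

The sink then estimates $\Theta$ as well as an observer holding all the readings, up to $o(1)$ in error probability. The proof needs containers whose size is proportional to the error, as in [13].

Consider a bipartite graph with left degrees at least $a$ and right degrees at most $b$, and let $0<\tau<1$. Call a left set $F$ *lean* if $|\Gamma(F)|\ge\tau a|F|$. Let $\overline F$ be the set of left vertices with at most $\tau a$ neighbours outside $\Gamma(F)$.

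**Lemma 3.** *We have $|\overline F|\le b|\Gamma(F)|/((1-\tau)a)$. Every left set $X$ satisfies $F\subseteq X\subseteq\overline F$ for some lean $F$, which may be required to contain a given element of $X$.*

*Proof.* Each vertex of $\overline F$ sends at least $(1-\tau)a$ links into $\Gamma(F)$, which gives the bound. To build $F$, start from the given element, if any. Then keep adding vertices of $X$ with more than $\tau a$ neighbours outside $\Gamma(F)$. ∎

We also use two published inequalities.

- *Concentration* [16]. For a fixed stationary, irreducible, aperiodic finite chain and a fixed function of its state, there is $c>0$ such that the sum of the function over any $k$ distinct times exceeds its mean by $t$ with probability at most $2e^{-ct^2/k}$.
- *Finner's inequality* [17]. If each of a family of independent variables is an argument of at most $a$ of the nonnegative functions $f_v$, then $\mathbb E\prod_vf_v\le\prod_v(\mathbb Ef_v^a)^{1/a}$.

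*Proof of Proposition 5.* Write $\mathcal H=\mathcal H(x)$. Choose $\tau>0$ so small that
$$\nu:=(1-\tau)(1-2\tau/C)(\mathcal H+\varepsilon)\ >\ \nu_0:=\frac{\mathcal H+2\tau}{1-\tau}.$$
Choose $m$ with $H(x_{m+1}\mid x_1,\dots,x_m)\le\mathcal H+\tau$. For $z\in\mathbb F_Q^N$, put $g_i(z)=-\log p(z_i\mid z_{i-m},\dots,z_{i-1})$. Use the uniform pmf when $i\le m$ or the context has probability zero.

For $F\subseteq V_0$, let $\omega(F)=N|\Gamma(F)|/|V_1|$. Then $|\overline F|\le\omega(F)/(1-\tau)$.

*The decoder.* Accept $z$ if, for all nonempty lean sets $F\subseteq V_0$ and $F'\subseteq V_{L-1}$,
$$\sum_{i\in\overline F}g_i(z)\le\nu_0\,\omega(F),\qquad-\log p_u\big((y-Az)_{\Gamma(F')}\big)\le(H(p_u)+\tau)|\Gamma(F')|.\tag{9}$$
Leanness gives $\omega(F)\ge\tau B|F|\log n$ and $|\Gamma(F')|\ge\tau B|F'|\log n$. There are at most $n^k$ sets of size $k$. So for any fixed $c>0$ and $B$ large enough,
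$$\sum_{F\neq\emptyset}2^{-c\,\omega(F)}+\sum_{F'\ne\emptyset}2^{-c|\Gamma(F')|}\to0,\tag{10}$$
where the sums run over lean sets. Apply the concentration inequality to the chain of windows of $(\Theta,x)$, and to $u$. By (10), $x$ is accepted with probability tending to one.

*One wrong vector.* Fix $x$, $u$ and $z\ne x$. Choose a lean $F$ with $F\subseteq\operatorname{supp}(z-x)\subseteq\overline F$. Feed the network with $z-x$, and define $\delta$ and touched packets as in Section IV. Let $T_\ell$ be the touched part of $V_\ell$, and put $X_\ell=N|T_\ell|/|V_\ell|$. Then $X_1\ge\omega(F)$. We show that $z$ passes the noise tests in (9) with probability at most $4\cdot2^{-\nu\omega(F)}$.

If $\delta$ is nonzero on all of $F'$, the residual on $\Gamma(F')$ is conditionally uniform. It passes its test with probability at most $2^{-(C-\tau)|\Gamma(F')|}$. For $L=1$, taking $F'=F$ proves the bound.

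For $L\ge2$, apply Lemma 3 to the support of $\delta$ in $V_{L-1}$. Given $T_{L-1}$, the symbols $\delta_v$ on $T_{L-1}$ are independent and uniform. The conditional probability of passing is therefore at most
$$\sum_{F'\text{ lean}}Q^{-|T_{L-1}\setminus\overline{F'}|}\,2^{-(C-\tau)|\Gamma(F')|}\le2^{-\nu X_{L-1}}\sum_{F'\text{ lean}}2^{-\tau|\Gamma(F')|}\le2\cdot2^{-\nu X_{L-1}} .$$
These sums include the empty set. The first inequality uses $\nu N/|V_{L-1}|\le\log Q$ and $\nu N|\overline{F'}|/|V_{L-1}|\le(C-2\tau)|\Gamma(F')|$.

It remains to go back through the layers. For $1\le\ell\le L-2$, write $a=a_{\ell+1}$, $b=b_{\ell+1}$ and $\lambda=\nu N/|V_\ell|\le(1-\tau)\log Q$. A packet $v\in V_{\ell+1}$ with $k_v$ in-neighbours in $T_\ell$ is untouched with probability $Q^{-k_v}$. Since $\nu N/|V_{\ell+1}|=\lambda b/a$, Finner's inequality gives
$$\mathbb E\big[2^{-\nu X_{\ell+1}}\mid T_\ell\big]\le\prod_v\psi(k_v)^{1/a},\qquad\psi(k)=2^{-\lambda b}+(1-2^{-\lambda b})Q^{-k}.$$
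The function $\psi$ is log-convex with $\psi(0)=1$, so $\psi(k)\le\psi(b)^{k/b}$ for $k\le b$. Also $\sum_vk_v=a|T_\ell|$. The product is thus at most
$$\psi(b)^{|T_\ell|/b}\le2^{-\nu X_\ell}\exp\big(|V_\ell|Q^{-\tau b}\big).$$
Over all layers, the exponential factors multiply to at most $\exp(n^{1-\tau B})\le2$. This proves the bound.

*All wrong vectors.* With $z=x$ outside $\overline F$, the product $\prod_{i\in\overline F}2^{-g_i(z)}$ is a pmf in $z_{\overline F}$. So at most $2^{\nu_0\omega(F)}$ vectors assigned to $F$ pass the source test in (9). A wrong vector is accepted with probability at most $4\sum_{F\ne\emptyset}2^{-(\nu-\nu_0)\omega(F)}$, which vanishes by (10). ∎

### C. Discussion

Suppose $\mathcal H(\Theta)>0$ in Proposition 4. Then $H(\Theta\mid y,A)=o(N)$ if and only if $\mathcal H(\Theta\mid x)=0$ and $r\ge\mathcal H(\Theta,x)$. For one hop this is the threshold (1), now on every regular graph of growing degree. Two examples show why the hypotheses are needed.

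*Ergodicity cannot replace mixing.* Let the readings be uniform on one parity class, chosen at random, and zero on the other. Let even and odd sensors feed separate groups of $M/2$ packets. The random cut formed by the active class gives $I\le1+MC/2$. This regular network needs twice the rate (1).

*Irregular networks can beat (1).* The converse in [1] does not use the structure of $A$, but it relies on the inequality $H(x\mid y,A)\le H(\Theta\mid\hat\Theta)$, which can fail under sensing noise.

For instance, let $Q=4$, and let $\Theta$ consist of fair bits, each written twice, with a random phase. Let $x_i=\Theta_i+\beta z_i$, where $\beta\in\mathbb F_4\setminus\mathbb F_2$ and the $z_i$ are independent fair bits. Then $\mathcal H(\Theta,x)=3/2$. The even readings have total entropy about $N$ and determine $\Theta$ up to $O(1)$ bits. Dense measurements of these readings alone give $H(\Theta\mid y,A)=o(N)$ whenever $MC/N>1$.

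## VI. Error Exponent and Decoding for One Hop

In this section there are no relays, and the readings are iid with a nondegenerate pmf $p_x$. Each packet involves at most $b$ sensors, and each sensor enters at least $a$ and at most $O(b)$ packets. We let $b\to\infty$ and $a/b\to R$, where $RC>H(p_x)$. On a regular graph, $a/b=M/N$. With $H_s$ the Rényi entropy, define
$$E=\max_{0\le\rho\le1}\rho\big[R(\log Q-H_s(p_u))-H_s(p_x)\big]>0,\qquad s=\frac1{1+\rho}.$$
This is the exponent of [4] for dense matrices, written in Gallager's form (see Appendix B).

### A. Upper Bound of the Error Probability

**Proposition 6 (The degree acts as the block length).** *On every such network, the MAP estimate of $x$ is wrong at a given sensor with probability at most $2^{-b(E-o(1))}$, uniformly in $N$. Hence, for fixed $\varepsilon>0$, its block error probability tends to zero if*
$$b\ge(1+\varepsilon)\,\frac{\log N}{E}.$$
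*For disjoint complete clusters of $b$ sensors and $a$ packets, the block error probability tends to one if $b\le(1-\varepsilon)(\log N)/E$.*

Disjoint complete bipartite graphs are thus asymptotically the worst networks. They play a similar extremal role in Kahn's theorem on independent sets [18].

*Proof.* The statement on clusters is proved in Appendix B. Let $\Lambda(z)=\log p(z)+\log p_u(y-Az)$. Call two sensors *adjacent* if they share a packet.

Fix a maximizing $\rho>0$, and write $\sigma_t=\sum_qp_u(q)^t$. Since $p_u$ is not uniform, $\sigma_s\sigma_{1-s}<Q$. Take any $0\le\mu<E/R$ with $2^\mu\sigma_s\sigma_{1-s}\le Q$. Let $\mathcal E_i$ be the event that some vector $e$, with connected support containing $i$, satisfies
$$\Lambda(x+e)-\Lambda(x)+\mu|\Gamma(\operatorname{supp}e)|\ge0 .\tag{11}$$
We prove that
$$\Pr(\mathcal E_i)\le2^{-b(E-R\mu-o(1))}.\tag{12}$$
This suffices, because $\Lambda(x+e)-\Lambda(x)$ is additive over the components of $\operatorname{supp}e$. At a maximizer of $\Lambda$ each component contributes a nonnegative amount. So an error at $i$ implies $\mathcal E_i$ with $\mu=0$.

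Apply Lemma 3 with $\tau=b^{-1/2}$ to get a lean $F$ with $i\in F\subseteq\operatorname{supp}e\subseteq\overline F$. Let $m=|\Gamma(F)|\ge a$. Every sensor of $\overline F$ shares a packet with $F$. Hence $F$ is connected in the third power of the adjacency graph, whose degrees are $b^{O(1)}$.

In a graph of maximum degree $D$, at most $(3D)^k$ connected sets of size $k$ contain a given vertex. Since $|F|\le m/(\tau a)$, there are $2^{o(1)m}$ choices of $F$ for each $m$.

For a fixed $F$ we use Gallager's method [19]. Let $Y_e$ be the left side of (11). The probability that (11) holds for some $e$ with $F\subseteq\operatorname{supp}e\subseteq\overline F$ is at most $\mathbb E\big(\sum_e2^{sY_e}\big)^\rho$.

Condition on $x$ and $u_{\Gamma(F)}$, and move the remaining expectation inside the power by Jensen's inequality. The entries of $Ae$ on $\Gamma(\operatorname{supp}e)$ are independent and uniform. Hence:

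- a packet $j\in\Gamma(F)$ contributes the factor $2^{s\mu}\sigma_s/(Q\,p_u(u_j)^s)$;
- any other packet of $\Gamma(\operatorname{supp}e)$ contributes $2^{s\mu}\sigma_s\sigma_{1-s}/Q\le1$.

Drop the latter factors, extend the sum to all $e$ supported in $\overline F$, and average over $x$ and $u_{\Gamma(F)}$. Since $1-s\rho=s$, the result is at most
$$2^{\mu m}\big(Q^{-\rho}\sigma_s^{1+\rho}\big)^m\Big(\sum_qp_x(q)^s\Big)^{(1+\rho)|\overline F|}\le2^{-m(E/R-\mu-o(1))}.$$
The inequality uses Lemma 3 and the identity $(1+\rho)\log\sum_q p(q)^s=\rho H_s(p)$. Summing over $F$ and over $m\ge a$ gives (12). ∎

### B. Polynomial-Time Decoding

Say that the networks have *subexponential growth* if at most $b\,\phi(k)$ vertices lie within undirected distance $k$ of any sensor, for a fixed function $\phi$ with $\log\phi(k)=o(k)$. An example is a grid on a torus in which evenly placed nodes combine the readings within radio range.

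**Proposition 7 (Efficient recovery).** *On networks of subexponential growth with $(1+\varepsilon)(\log N)/E\le b=O(\log N)$, a randomized decoder recovers $x$ exactly with probability tending to one, using $N^{O(1)}$ arithmetic operations.*

For dense random matrices at these rates, decoding amounts to decoding a random linear code, for which no polynomial-time algorithm is known. Locality is known to help in a similar way in community recovery [20].

*Proof.* We may assume that $p_x$ and $p_u$ have full support. Otherwise, the decoder adds $A\tilde x+\tilde u$ to $y$, where $\tilde x$ and $\tilde u$ are iid with full support and are zero with probability close to one. It then recovers $x+\tilde x$ and subtracts $\tilde x$. By continuity, $E$ changes arbitrarily little. Put $\beta=\log(\max p_u/\min p_u)$.

Let $B_k(i)$ be the set of sensors within distance $2k$ of $i$, and let $k_0$ be a large constant. Start from any vector. Repeatedly make a change inside a single set $B_{k_0}(i)$ that strictly increases $\Lambda$, until none exists.

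Each step examines at most $NQ^{b\phi(2k_0)}=N^{O(1)}$ candidates. The function $\Lambda$ takes at most $(N+1)^Q(M+1)^Q$ values, and $M=O(Nb)$ once packets without links are discarded. The search therefore ends in polynomial time.

Fix a small $\mu>0$. By (12), a union bound over sensors, and additivity, with probability tending to one
$$\Lambda(x+e)-\Lambda(x)<-\mu|\Gamma(\operatorname{supp}e)|\qquad\text{for all }e\ne0.$$
On this event, suppose that the search stops at $x+e$ with $e_i\ne0$. Let $e^k$ be the restriction of $e$ to $B_k(i)$, and let $m_k=|\Gamma(\operatorname{supp}e^k)|$.

A packet meeting the supports of both $e^k$ and $e-e^k$ has no sensor in $B_{k-1}(i)$. So there are at most $m_k-m_{k-1}$ such packets. Only these contribute differently to the two differences below, each by at most $2\beta$. For $1\le k\le k_0$, local optimality gives
$$0\le\Lambda(x+e)-\Lambda(x+e-e^k)\le\Lambda(x+e^k)-\Lambda(x)+2\beta(m_k-m_{k-1}).$$
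It follows that $m_k\ge(1+\mu/(2\beta))\,m_{k-1}$. Since $m_0\ge a$,
$$a\,(1+\mu/(2\beta))^{k_0}\le b\,\phi(2k_0+1),$$
which is false for a large constant $k_0$. Hence the search stops at $x$. ∎

## VII. Conclusions and future work

The effect of the network on finite-field compressed sensing is governed by minimum cuts, even when every sensor holds one bit. Random linear coding attains the cut-set bound, up to the contribution of packets weakly connected across the cut and a small explicit error. Regular networks of growing degree cost nothing in compression ratio for mixing sources, and geometric ones also permit efficient decoding of memoryless sources.

Three questions are not settled here. Our bounds need not meet when weakly connected packets carry a constant share of the information, as they can at bounded degree. The sharp constant in the degree threshold is obtained only for memoryless sources and one hop. Finally, the efficient decoder does not cover networks that expand.

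## Appendix A. Proof of Lemma 1

A self-information $X\geq 0$ satisfies $\Pr(X>\log Q+t)\le2^{-t}$. Hence $\|X\|_2\le\log Q+\sqrt2/\ln2\le\sigma$, where $\sigma=4\log Q$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we have $\mathbb E\,e^{-\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for $\lambda>0$.

Let $Y_B$ be the centred sum in the lemma, and let $P$ be the pmf of $B$. By Jensen's inequality and independence,
$$\mathbb E\ln\big(P(B)e^{-\lambda Y_B}\big)\le\ln\sum_{B_0}P(B_0)\,\mathbb E\,e^{-\lambda Y_{B_0}}\le m\lambda^2\sigma^2/2 .$$
Thus $-\lambda\,\mathbb EY_B\le H(B)\ln2+m\lambda^2\sigma^2/2$. Optimizing $\lambda$ and using $4\sqrt{2\ln2}<5$ proves the lemma. ∎

## Appendix B. Lower Bound for Disjoint Clusters

The argument is the tightness of the random coding bound for linear ensembles, as in [21], adapted to a nonuniform source.

In one cluster, fix $x$ and $u$ with types $P$ and $P'$ and type classes $\mathcal T$ and $\mathcal T'$. Take $P$ nondegenerate, so that $|\mathcal T|\ge2$. Let $X$ count the vectors $z\in\mathcal T\setminus\{x\}$ with $y-Az\in\mathcal T'$. Its mean is $m=(|\mathcal T|-1)|\mathcal T'|Q^{-a}$.

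The events for $z$ and $z'$ are independent unless $z-x$ and $z'-x$ are proportional. Hence $\mathbb EX^2\le m^2+Qm$, and $\Pr(X>0)\ge m/(m+Q)$.

When $X>0$, the vector $x$ is tied with another in posterior probability. The error probability of any decoder is at least half the probability of such a tie. By the usual estimates for types and continuity, a cluster is therefore decoded wrongly with probability at least $2^{-b(E'+o(1))}$, where
$$E'=\min_{P,P'}\Big[D(P\|p_x)+R\,D(P'\|p_u)+\big|R\log Q-H(P)-RH(P')\big|^+\Big].$$
This is the expression in [4]. Write $|t|^+=\max_{0\le\rho\le1}\rho t$. The objective is convex in $(P,P')$ and linear in $\rho$, so the minimum and maximum can be exchanged. Since $\min_P[D(P\|p)-\rho H(P)]=-\rho H_s(p)$, we get $E'=E$.

The $N/b$ clusters are independent. All are decoded correctly with probability at most
$$\exp\big(-(N/b)\,2^{-b(E+o(1))}\big),$$
which tends to zero when $b\le(1-\varepsilon)(\log N)/E$. ∎
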